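# Identification of Feedback Networks from the Concatenated Data of Heterogeneous Subjects

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal searches in fMRI are often run on scans concatenated across subjects whose connection strengths differ, although their justifications assume a single set of strengths. We prove that, in linear equilibrium models, this variation can itself identify the network. Suppose that the subjects share a directed graph, that every connection strength ranges over an interval excluding zero, and that the equations always have a unique solution. Suppose also that the joint density of strengths and inputs is within constant factors of a product. Its factors must be positive inside the intervals and power-like at their ends, and, for the inputs, continuous and positive with monotone tails and all moments finite. Then the concatenated distribution determines the entire graph, including 2-cycles and overlapping cycles, and the sign and range of every connection. The inputs may be Gaussian, and no subject labels, instruments, faithfulness or genericity are needed. For inputs with Lipschitz log densities, the result survives Gaussian measurement noise and confounding. Under independence, further regularity and a stability condition, the distribution of every strength and every input is also determined. We give a consistent search over compact model classes, but no efficient algorithm.

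## 1 Introduction and Background

No two brains have the same connection strengths, and one scan is usually too short to reveal the directions of influence in one brain. A common remedy is to center the scans of several subjects, join them, and treat the result as one sample. Sanchez-Romero et al. evaluate their methods for feedback networks, FASK and Two-Step, mainly on such data. They draw the strengths in their simple networks from a truncated Gaussian, and they pool scans from different people in their empirical analyses. Their theoretical arguments concern one fixed coefficient matrix. When the matrix varies, the concatenated data are a mixture of linear models, and mixing can destroy the independence relations on which causal search relies (Ramsey et al., 2011). This leaves open whether such data determine a feedback network at all.

Even for a fixed matrix the answer is limited. With Gaussian inputs, only an equivalence class of graphs can be recovered (Richardson, 1996; Ghassami et al., 2020). With non-Gaussian inputs, the equations can be recovered but not their assignment to variables, so cycles can be reversed; stability settles the assignment when the cycles are disjoint (Lacerda et al., 2008). Recent work gives efficient algorithms for disjoint cycles (Drton et al., 2025) and characterizes the equivalence classes when there are both cycles and latent variables (Dai et al., 2026).

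Heterogeneity is known to help when its source is recorded. One can use labeled environments (Rothenhäusler et al., 2015; Ghassami et al., 2018; Huang et al., 2020) or a measured covariate that modulates the effects (Zhou et al., 2022). Huang et al. (2019) show that coefficients drifting in time can orient an acyclic model with Gaussian noise. For unlabeled mixtures of acyclic graphs, Saeed et al. (2020) recover the equivalence class of a union graph. In econometrics, systems with random coefficients go back to Hurwicz (1950). Beran & Hall (1992) treat one regression of known direction. The closest work with feedback is Masten (2018), who identifies the marginal distributions of the feedback coefficients. He does not require independent coefficients, but he needs instrumental variables with known exclusions.

Here the graph is unknown and there are no labels, covariates or instruments. Theorem 1 shows that the concatenated distribution determines the directed graph and the range of every strength. It requires every connection to vary with a fixed sign, together with the conditions on dependence and tails in Section 2. The conclusion holds for every model in the class, including models with Gaussian inputs. A concatenated sample can therefore settle directions that an infinitely long scan of any one subject leaves open. Theorem 2 adds independence, regularity and stability assumptions and recovers the whole distribution of networks in the population. To our knowledge, these are the first such results for feedback systems with continuously varying coefficients and no auxiliary variables.

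## 2 Methods: Data Generation

### 2.1 Populations of Networks

We use the linear equilibrium model behind FASK and Two-Step,
$$X=BX+E .$$
The vector $X\in\mathbb R^p$ holds the regional signals and $E$ holds their inputs. Subjects share a directed graph $G$, without self-loops but otherwise arbitrary. Each subject has its own matrix $B$. For an edge $j\to i$, the strength $B_{ij}$ lies in a compact interval $J_{ij}$; all other entries are zero. Let $\mathcal B$ be the box of all such matrices.

A *population* consists of $G$, the intervals, and the joint law of $(B,E)$ at one time point of a randomly drawn subject. Its *pooled distribution* is the law of $X=(I-B)^{-1}E$. This is what one observes after concatenating many subjects and discarding their labels and the time order.

Our assumptions are these:

1. Every interval $J_{ij}$ has positive length and does not contain $0$.
2. $I-B$ is invertible for every $B\in\mathcal B$.
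3. The edge strengths and the inputs have a joint density $\pi$ with $K^{-1}\pi_0\le\pi\le K\pi_0$ for some finite $K$, where
$$\pi_0(B,z)=\prod_{j\to i}m_{ij}(B_{ij})\prod_i q_i(z_i).$$
Each $m_{ij}$ is a density on $J_{ij}$, continuous and positive in the interior. Near each endpoint it is within constant factors of a power of the distance to that endpoint.
4. Each $q_i$ is a continuous, positive density on $\mathbb R$ with finite moments of all orders. It is monotone on both sides outside some bounded interval.

All of these objects are unknown, including $K$. The pooled distribution *determines* a feature if any two populations that satisfy the stated assumptions and have the same pooled distribution agree on it.

For Theorem 2 we also assume:

5. $\pi=\pi_0$, so that all strengths and inputs are independent. Each $m_{ij}$ is continuous and positive on its closed interval. Each $q_i$ is locally Lipschitz, and $q_i(as)/q_i(s)\to0$ as $|s|\to\infty$, for every $a>1$.
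6. The matrix $\beta$ with entries $\beta_{ij}=\max_{B\in\mathcal B}|B_{ij}|$ has spectral radius less than $1$.

### 2.2 Scope of the Assumptions

Assumption 1 says that a connection is excitatory in everyone or inhibitory in everyone, and that its strength varies. Assumption 3 admits truncated Gaussian, uniform and beta strengths. It allows any dependence among strengths and inputs that has a bounded density ratio.

Assumption 4 admits Gaussian, finite Gaussian mixture, skew-normal, logistic and Laplace inputs, which may differ from region to region. These inputs also satisfy the conditions on $q_i$ in Assumption 5.

Assumption 6 holds for every acyclic graph. For excitatory networks, it says exactly that every matrix in $\mathcal B$ has spectral radius less than $1$.

## 3 Methods: Reading the Graph from the Tails

Consider one edge $X_1\to X_2$ with strength in $[0.3,0.7]$, and a point $x$ far from the origin. If $x_2/x_1\in[0.3,0.7]$, some subjects can produce $x$ with an ordinary input to region 2. Outside this band, every subject needs a large input. The pooled density therefore drops at the two walls of the band, whatever the input distribution.

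The drop also shows the direction. It is governed by the vertical distance to the band if $X_1$ is the cause, and by the horizontal distance if $X_2$ is the cause. Since the two walls have different slopes, no single change of scale converts one distance into the other.

In a network, the pooled density is, up to bounded factors, a product of one such term for each region. One term may decay so quickly that it hides the others. We isolate each wall by a finite difference of the log density that cancels the unrelated terms up to a bounded error. The device comes from the proof of the Darmois–Skitovich theorem (Kagan et al., 1973), with the walls taking the place of non-Gaussianity. Tails have been used for causal discovery before, in acyclic models with fixed coefficients and heavy-tailed noise (Gnecco et al., 2021).

## 4 Identification Results

Proofs are in Supplementary Material A (Theorem 1), B (Theorem 2) and C (the remaining results).

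### 4.1 Graph Results

**Theorem 1.** *Assume 1–4. Then the pooled distribution determines $G$ and every interval $J_{ij}$. Moreover, two such populations have the same graph and intervals whenever their pooled densities are within constant factors of each other.*

The theorem covers control 2-cycles, in which one connection is excitatory and the other inhibitory. Sanchez-Romero et al. found these especially hard to detect, because the two effects can cancel in the correlations. Such cancellation does not affect the walls. Stability is not used to choose the direction of a cycle.

Under these assumptions, nothing narrower than the intervals can be inferred about where the strengths lie.

**Proposition 1.** *Assume 1–4. For every $B_0\in\mathcal B$ and $\varepsilon>0$, some population satisfying 1–4 has the same pooled distribution and has $P(\|B-B_0\|<\varepsilon)>1-\varepsilon$.*

Theorem 1 becomes false if we allow intervals of length zero, intervals containing zero, or inputs with power-law tails. Section C5 gives an example of each.

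### 4.2 Connection Strength Results

Independence, with the accompanying regularity and stability, removes the remaining ambiguity.

**Theorem 2.** *Assume 1–6. Then the pooled distribution determines $G$, every strength density $m_{ij}$, and every input density $q_i$.*

It therefore determines the mean strength of every connection and the distribution across subjects of every total effect. One time point from each subject suffices, and no parametric family is assumed.

### 4.3 Sensitivities to Measurement Noise, Confounding and Bounded Inputs

Let $C$ be the contribution of unmeasured common causes and $M$ the measurement noise, so that we record
$$Y=(I-B)^{-1}(E+C)+M .$$

**Corollary 1.** *Assume 1–4 and that each $\log q_i$ is Lipschitz. Suppose that $(C,M)$ is independent of $E$ given $B$, and that $\mathbb E[e^{a(\|C\|+\|M\|)}\mid B]$ is bounded for each $a>0$. Then the law of $Y$ determines $G$ and every interval.*

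This covers logistic or Laplace inputs with centered Gaussian confounders and measurement noise. Their covariances may be unknown, non-diagonal and different across subjects, provided they are bounded. The corollary does not cover Gaussian inputs.

Bounded inputs violate Assumption 4. For them a simpler argument applies when the coupling is moderate.

**Proposition 2.** *Assume 1–3, with each $q_i$ positive on a bounded open interval containing $0$ and zero elsewhere. Let $r_i$ be the distance from $0$ to the nearer endpoint, and suppose that $|B_{li}|\,r_i<r_l$ for all $B\in\mathcal B$ and $l\ne i$. Let $M$ be a centered Gaussian vector of unknown covariance, independent of $X$. Then the law of $X+M$ determines $G$ and every interval.*

If all inputs have the same support, the condition says only that all strengths are less than $1$ in absolute value.

### 4.4 A Consistent Search

Fix $p$, a constant $L$, and positive continuous functions $g_-\le g_+$, where $g_+$ has finite moments of all orders. Let $\mathcal C$ be the class of populations satisfying 1–4 in which:

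- the $m_{ij}$ are uniform and $K\le L$;
- every interval has length at least $1/L$ and lies in $\{1/L\le|b|\le L\}$;
- $|\det(I-B)|\ge1/L$ on $\mathcal B$;
- every $q_i$ is $L$-Lipschitz, lies between $g_-$ and $g_+$, and is monotone on both sides outside $[-L,L]$.

Score each graph by the uniform distance from the empirical distribution function to the set of pooled distribution functions that the graph generates in $\mathcal C$. Return a graph with the smallest score.

**Corollary 2.** *Suppose that $n$ independent subjects from a population in $\mathcal C$ each contribute $T\ge1$ time points. Each time point has the pooled distribution, and dependence within a subject is arbitrary. Then the returned graph is wrong with probability at most $c_1e^{-c_2n}$, where $c_1,c_2>0$ depend only on $\mathcal C$.*

## 5 Discussion

Differences between subjects are usually counted as a cost of concatenation. Under our assumptions they orient every edge of a feedback network, with no help from skewness, time lags or interventions. Under independence and the other conditions of Theorem 2, discarding the subject labels loses nothing about the distribution of networks in the limit of many subjects.

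These results do not show that FASK or Two-Step is consistent on concatenated data. The search in Section 4.4 is not efficient, and its constants come from a compactness argument. When strengths vary little, very many subjects may be needed.

Our model is the equilibrium approximation, without hemodynamics. It requires a common graph. It also does not in general cover rescaling each subject to unit variance, which changes the shape of $\mathcal B$. The main open problems are to find the sample complexity, to design an efficient search, and to allow connections that are absent in some subjects.

## References

Beran, R., & Hall, P. (1992). Estimating coefficient distributions in random coefficient regressions. *Annals of Statistics, 20*, 1970–1984.

Dai, H., Albrecht, I., Spirtes, P., & Zhang, K. (2026). Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. *ICLR*. arXiv:2603.04780.

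Drton, M., Garrote-López, M., Nikov, N., Robeva, E., & Wang, Y. S. (2025). Causal discovery for linear non-Gaussian models with disjoint cycles. arXiv:2507.10767.

Ghassami, A., Kiyavash, N., Huang, B., & Zhang, K. (2018). Multi-domain causal structure learning in linear systems. *NeurIPS*.

Ghassami, A., Yang, A., Kiyavash, N., & Zhang, K. (2020). Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. *ICML*.

Gnecco, N., Meinshausen, N., Peters, J., & Engelke, S. (2021). Causal discovery in heavy-tailed models. *Annals of Statistics, 49*, 1755–1778.

Huang, B., Zhang, K., Gong, M., & Glymour, C. (2019). Causal discovery and forecasting in nonstationary environments with state-space models. *ICML*.

Huang, B., Zhang, K., Zhang, J., Ramsey, J., Sanchez-Romero, R., Glymour, C., & Schölkopf, B. (2020). Causal discovery from heterogeneous/nonstationary data. *Journal of Machine Learning Research, 21*(89).

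Hurwicz, L. (1950). Systems with nonadditive disturbances. In T. C. Koopmans (Ed.), *Statistical Inference in Dynamic Economic Models*. Wiley.

Kagan, A. M., Linnik, Y. V., & Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Lacerda, G., Spirtes, P., Ramsey, J., & Hoyer, P. O. (2008). Discovering cyclic causal models by independent components analysis. *UAI*.

Masten, M. A. (2018). Random coefficients on endogenous variables in simultaneous equations models. *Review of Economic Studies, 85*, 1193–1250.

Oettli, W., & Prager, W. (1964). Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. *Numerische Mathematik, 6*, 405–409.

Ramsey, J., Spirtes, P., & Glymour, C. (2011). On meta-analyses of imaging data and the mixture of records. *NeuroImage, 57*, 323–330.

Richardson, T. (1996). A discovery algorithm for directed cyclic graphs. *UAI*.

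Rothenhäusler, D., Heinze, C., Peters, J., & Meinshausen, N. (2015). backShift: Learning causal cyclic graphs from unknown shift interventions. *NeurIPS*.

Saeed, B., Panigrahi, S., & Uhler, C. (2020). Causal structure discovery from distributions arising from mixtures of DAGs. *ICML*.

Sanchez-Romero, R., Ramsey, J. D., Zhang, K., Glymour, M. R. K., Huang, B., & Glymour, C. Causal discovery of feedback networks with functional magnetic resonance imaging. Preprint.

Zhou, F., He, K., & Ni, Y. (2022). Causal discovery with heterogeneous observational data. *UAI*. arXiv:2201.12392.

## Supplementary Material A

### A1 Factoring the Pooled Density

Write $a\lesssim b$ if $a\le cb$ for a constant $c$, and $a\asymp b$ if this holds in both directions.

Choose an interval around $0$ outside which $q_i$ is monotone, and cap $q_i$ at its minimum over that interval. This changes $q_i$ by a bounded factor, and so does renormalizing. In this supplement we may therefore assume that $q_i$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. Monotonicity and finite moments give
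$$|s|^kq_i(s)\to0\quad\text{as }|s|\to\infty,\quad\text{for every }k. \tag{A1}$$

Let $R_i$ be the set of possible $i$th rows of $I-B$. It is a box on which $w_i=1$. By Assumption 1, every $w\in R_i$ has support exactly $\{i\}\cup\mathrm{pa}(i)$, where $\mathrm{pa}(i)$ is the set of parents of $i$. By Assumption 2, vectors from two different boxes $R_i$ and $R_l$ are never proportional.

Let $\mu_i$ be the law of this row under $\pi_0$, and set
$$F_i(x)=\int q_i(w\cdot x)\,\mu_i(dw).$$
This function is continuous and positive.

**Lemma 1.** *Assume 1–4. The pooled density satisfies $f\asymp\prod_iF_i$ almost everywhere.*

*Proof.* A change of variables gives
$$f(x)=\int_{\mathcal B}|\det(I-B)|\,\pi\big(B,(I-B)x\big)\,dB .$$
The determinant is bounded and bounded away from zero on the compact set $\mathcal B$. After removing it and replacing $\pi$ by $\pi_0$, the integral factors over rows. ∎

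Now take two populations with $f\asymp f'$, and mark the second by primes. By Lemma 1 and continuity,
$$\sum_i\log F_i-\sum_i\log F_i'\quad\text{is bounded on }\mathbb R^p. \tag{A2}$$

### A2 One Factor along a Ray

**Definition 1.** Put
$$\ell_i(x)=\min_{w\in R_i}w\cdot x,\qquad u_i(x)=\max_{w\in R_i}w\cdot x .$$
Let $\delta_i(x)$ be the point of $[\ell_i(x),u_i(x)]$ nearest to $0$. The *band* of row $i$ is the set $\{\delta_i=0\}$.

Let $\mathcal H$ be the finite family consisting of the coordinate hyperplanes and the hyperplanes $w^\perp$, for all vertices $w$ of all boxes $R_i$ and $R_i'$. A point is *regular* if it lies on none of them.

For fixed $x$, let $h_i(x)$ denote the function $\lambda\mapsto\log\big(\lambda F_i(\lambda x)\big)$ on $[1,\infty)$. Write $h\approx\tilde h$ if two such functions have a bounded difference. In the rest of this supplement, implied constants may depend on the chosen points, but not on $\lambda$.

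**Lemma 2.** *Assume 1–4, and let $x$ and $y$ be regular.*

*(a) If $\delta_i(x)=0$, then $h_i(x)\approx0$.*

*(b) If $\delta=\delta_i(x)\ne0$, then for each $\theta>1$,*
$$q_i(\theta\lambda\delta)\lesssim F_i(\lambda x)\le q_i(\lambda\delta).$$
*In particular, $h_i(x)$ tends to $-\infty$.*

*(c) If $x$ and $y$ lie in the same orthant and $\delta_i(x)=\delta_i(y)$, then $h_i(x)\approx h_i(y)$.*

*Proof.* Let $Z=w\cdot x$ with $w\sim\mu_i$, so that $F_i(\lambda x)=\mathbb E\,q_i(\lambda Z)$.

(a) Regularity gives $\ell_i(x)<0<u_i(x)$. We first show that the density of $Z$ is bounded above and below near $0$.

Some point in the relative interior of $R_i$ has $w\cdot x=0$. The measure $\mu_i$ dominates a multiple of the uniform law on a small cube around that point. This gives the lower bound.

No vertex has $w\cdot x=0$. So for some $\varepsilon>0$, the event $|Z|<\varepsilon$ forces at least one strength $B_{ij}$ to be at distance at least $\varepsilon$ from both of its endpoints. On that part of $J_{ij}$ the density $m_{ij}$ is bounded, and $x_j\neq0$. Conditioning on the other strengths and summing over $j$ gives the upper bound.

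After shrinking $\varepsilon$, the contribution of $|Z|<\varepsilon$ to $\lambda F_i(\lambda x)$ is therefore $\asymp\int_{-\lambda\varepsilon}^{\lambda\varepsilon}q_i\asymp1$. The remainder is at most $\lambda\max\{q_i(\lambda\varepsilon),q_i(-\lambda\varepsilon)\}$, which is bounded by (A1).

(b) The variable $Z$ has the sign of $\delta$, and $|Z|\ge|\delta|$. With positive probability, $|Z|\le\theta|\delta|$. Monotonicity of $q_i$ gives both inequalities, and (A1) gives the limit.

(c) The case $\delta_i(x)=0$ follows from (a). Suppose that $\delta=\delta_i(x)>0$; the negative case is symmetric. Then
$$Z=\delta+\sum_{j\in\mathrm{pa}(i)}|x_j|U_j ,$$
where $U_j$ is the distance from $B_{ij}$ to an endpoint selected by the sign of $x_j$. The same independent variables $U_j$ serve for $y$.

Choose $a\ge1$ with $|y_j|\le a|x_j|$ for all $j$. The power behavior in Assumption 3 gives $P(U_j\le r)\le c\,P(aU_j\le r)$ for all $r>0$. Integrating over level sets gives $\mathbb E\,g(U_j)\le c\,\mathbb E\,g(aU_j)$ for every nonincreasing $g\ge0$. Applying this to one coordinate at a time,
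$$F_i(\lambda x)\lesssim\mathbb E\,q_i\Big(\lambda\delta+\lambda\sum_ja|x_j|U_j\Big)\le F_i(\lambda y).$$
Exchanging $x$ and $y$ completes the proof. ∎

### A3 Isolating a Wall

**Definition 2.** Suppose that $i$ has a parent and that $w$ is a vertex of $R_i$. The *wall* $S(w)$ is the set of $x\in w^\perp$ for which $w$ minimizes or maximizes $\tilde w\cdot x$ over $\tilde w\in R_i$.

**Lemma 3.** *Assume 1–4 for both populations, and (A2). Let $v\in S(w)$ lie on no member of $\mathcal H$ other than $w^\perp$. Then some box $R_k'$ has a vertex $w'$ proportional to $w$ with $v\in S'(w')$. If the bands of $R_i$ and $R_k'$ coincide near $v$, then $h_i(x)\approx h_k'(x)$ for every regular $x$ sufficiently near $v$.*

*Proof.* Take a ball around $v$ that meets no other member of $\mathcal H$. The hyperplane $w^\perp$ is not a coordinate hyperplane, so the ball lies in one open orthant. On the ball, each of the functions $\ell_l,u_l,\ell_l',u_l'$ is a linear form given by a vertex.

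Call a row *special* if one of its two forms is proportional to $w$. In the first population, only row $i$ is special. In the second, at most one row $k$ is special, and then $v$ lies on the corresponding wall of that row. For row $i$, one form is $w\cdot x$ and the other does not vanish on the ball. Its band therefore occupies exactly one side of $w^\perp$ there.

For a row that is not special, both forms have constant signs on the ball. Its function $\delta$ is then either zero throughout the ball or a single linear form not proportional to $w$. List the forms that occur in this way, in either population, as $w^1,\dots,w^N$. Choose vectors $d_1,\dots,d_N$ with
$$w^a\cdot d_a=0,\qquad w\cdot d_a=1 .$$

Let $x$ be near $v$ and outside the band of row $i$, and put $t=w\cdot x\ne0$. For $A\subseteq\{1,\dots,N\}$, define
$$x_A=x-2t\sum_{a\in A}d_a .$$
If $x$ is close enough to $v$, all these points lie in the ball. Since $w\cdot x_A=(1-2|A|)t$, they are regular, and all except $x_\varnothing=x$ lie in the band of row $i$.

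Both populations have $p$ rows, so (A2) gives
$$\sum_lh_l(x_A)\approx\sum_lh_l'(x_A).$$
Multiply by $(-1)^{|A|}$ and sum over $A$.

- A row whose $\delta$ vanishes on the ball contributes a bounded function, by Lemma 2(a).
- A row whose $\delta$ is the form $w^a$ also contributes a bounded function. Pair each $A\not\ni a$ with $A\cup\{a\}$ and use Lemma 2(c).
- Row $i$ contributes $h_i(x)$, up to a bounded function, by Lemma 2(a).

If the second population had no special row, we would get $h_i(x)\approx0$, contrary to Lemma 2(b). Hence row $k$ exists, and
$$h_i(x)\approx\sum_A(-1)^{|A|}h_k'(x_A).$$
If the two bands coincide near $v$, the terms with $A\neq\varnothing$ are bounded, so $h_i(x)\approx h_k'(x)$. For regular $x$ inside the bands, both functions are bounded. ∎

### A4 Proof of Theorem 1

Let $i$ have a parent in the first population. We show that $R_i=R_i'$.

Take a vertex $w$ of $R_i$. Since $w_i=1$, the variables $x_j$ with $j\ne i$ are free coordinates on $w^\perp$. Apart from points with a zero parent coordinate, there is a sign vector $\sigma$ such that
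$$S(w)=\{x\in w^\perp:\ (\operatorname{sign}x_j)_{j\in\mathrm{pa}(i)}=\pm\sigma\}. \tag{A3}$$
This set has interior in $w^\perp$, so Lemma 3 applies at some of its points. It yields a row $k$ and a vertex $w'$ of $R_k'$ proportional to $w$. The pair $(k,w')$ is unique, by Assumption 2 and the normalization $w_k'=1$. Comparing supports gives
$$\{k\}\cup\mathrm{pa}'(k)=\{i\}\cup\mathrm{pa}(i).$$
Applying Lemma 3 in both directions shows that $S(w)$ and $S'(w')$ agree away from the other members of $\mathcal H$.

*Case 1: $i$ has at least two parents.* Suppose that $k\ne i$, so that $k\in\mathrm{pa}(i)$. Choose $x\in w^\perp$ with $x_k=0$, with $\operatorname{sign}x_j=\sigma_j$ for the other parents, and with $x_i\ne0$. This is possible because there is at least one other parent and its coefficient is nonzero.

By (A3), membership in $S(w)$ near $x$ changes with the sign of the $k$th coordinate. Membership in $S'(w')$ depends only on the signs of the coordinates in $\mathrm{pa}'(k)$, which are all nonzero at $x$. It is therefore constant near $x$ in $w^\perp$, a contradiction.

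Thus $k=i$, $w'=w$ and $\mathrm{pa}'(i)=\mathrm{pa}(i)$. Every vertex of $R_i$ is a vertex of $R_i'$, and the two boxes have equally many vertices. Hence $R_i=R_i'$.

*Case 2: $\mathrm{pa}(i)=\{j\}$.* Consider the rows, in either population, whose support is $\{i,j\}$. The band of such a row is described by a compact interval of slopes $x_i/x_j$. For row $i$ this is its interval of strengths. For row $j$ it consists of the reciprocals of its strengths, and it is a compact interval by Assumption 1.

Each population has at most two of these slope intervals, and they are disjoint by Assumption 2. Their endpoints correspond to the vertices with support $\{i,j\}$, so the two populations have the same set of endpoints. Disjoint compact intervals of positive length are determined by that set. Hence $J_{ij}=[b^-,b^+]$ is the slope interval of either $R_i'$ or $R_j'$. In the first case, $R_i=R_i'$.

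Suppose that the second case holds, so that the bands of $R_i$ and $R_j'$ coincide. Choose points $v^\pm$, each on only one member of $\mathcal H$, with
$$v_i^\pm=b^\pm v_j^\pm,\qquad v_j^+>0>v_j^- .$$
Let $e_i$ be the $i$th unit vector, and put $x^\pm=v^\pm+te_i$ for a small $t>0$. Then
$$\delta_i(x^\pm)=t,\qquad \delta_j'(x^\pm)=x_j^\pm-x_i^\pm/b^\pm=-t/b^\pm .$$
Lemma 3 gives $F_i(\lambda x^\pm)\asymp F_j'(\lambda x^\pm)$.

Relabel the two endpoints as $b_1,b_2$ with $b_1/b_2>1$, and the corresponding points as $x^1,x^2$. Choose $\theta>1$ with $\theta^2<b_1/b_2$. Repeated use of Lemma 2(b) gives
$$
\begin{aligned}
q_j'(-\theta^2\lambda t/b_1)&\lesssim F_j'(\theta\lambda x^1)\asymp F_i(\theta\lambda x^1)\le q_i(\theta\lambda t)\\
&\lesssim F_i(\lambda x^2)\asymp F_j'(\lambda x^2)\le q_j'(-\lambda t/b_2).
\end{aligned}
$$
Put $a=b_1/(\theta^2b_2)>1$. We have shown that $q_j'(as)\ge c\,q_j'(s)$, with $c>0$, for all $s$ far enough out in one tail. Iterating gives $q_j'(a^ns)\ge c^nq_j'(s)$, which contradicts (A1). The second case is therefore impossible.

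We have proved that $R_i=R_i'$ whenever $i$ has a parent in the first population. By symmetry, the same holds if it has a parent in the second. If it has none in either, both boxes equal $\{e_i\}$. The boxes determine the graph and the intervals. ∎

## Supplementary Material B

### B1 An Exact Formula and Its Asymptotics

Let two populations satisfy 1–6 and have the same pooled distribution. By Theorem 1, they have the same box $\mathcal B$.

The positive vector $\xi=(I-\beta)^{-1}\mathbf 1$ satisfies $\beta\xi<\xi$ coordinatewise. Replacing $X_i$ by $X_i/\xi_i$ in both populations, we may assume that
$$\max_i\sum_j\beta_{ij}<1. \tag{B1}$$
In particular, $\det(I-B)>0$ on $\mathcal B$.

In this supplement, $q_i$ is the actual input density, without capping. Define $F_i$ as before, and put
$$\bar w_i(x)=\frac1{F_i(x)}\int w\,q_i(w\cdot x)\,\mu_i(dw)\in R_i .$$
The rows of $I-B$ are independent and the determinant is linear in each row. Hence
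$$f(x)=\mathbb E\Big[\det(I-B)\prod_iq_i\big(((I-B)x)_i\big)\Big]=\det\big(\bar w_1(x),\dots,\bar w_p(x)\big)\prod_iF_i(x). \tag{B2}$$
This version of the density is continuous, so $f=f'$ everywhere.

Let $w_l^*$ be the vertex of $R_l$ at which every strength takes its upper endpoint. On the positive orthant, $\ell_l(x)=w_l^*\cdot x$. If $l$ has $d$ parents, let $\kappa_l$ be the product of the densities $m_{lj}$ at those endpoints, and define
$$\Gamma_l(r)=\kappa_l\int_{[0,\infty)^d}q_l(r+y_1+\dots+y_d)\,dy .$$
For $d=0$, put $\Gamma_l=q_l$. The integral is finite by Assumption 4.

**Lemma 4.** *Assume 1–5. If $x$ has positive coordinates and $s=w_l^*\cdot x>0$, then as $\lambda\to\infty$,*
$$F_l(\lambda x)\sim\Gamma_l(\lambda s)\prod_{j\in\mathrm{pa}(l)}(\lambda x_j)^{-1},\qquad \bar w_l(\lambda x)\to w_l^* .$$

*Proof.* The case $d=0$ is immediate. Otherwise, write $|y|=\sum_jy_j$ and fix $\varepsilon>0$. If $|y|>\varepsilon r/2$, then $r+2|y|\ge a(r+|y|)$, where $a=(2+2\varepsilon)/(2+\varepsilon)>1$. Monotonicity of the tail and Assumption 5 therefore give, as $r\to\infty$,
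$$\int_{|y|>\varepsilon r}q_l(r+|y|)\,dy=2^d\int_{|y|>\varepsilon r/2}q_l(r+2|y|)\,dy=o\big(\Gamma_l(r)\big).$$

Let $U_j$ be the distance from $B_{lj}$ to its upper endpoint. Substitute $y_j=\lambda x_jU_j$ in the integral defining $F_l(\lambda x)$. The density of $U$ is bounded, so by the last display only the region $|y|\le\varepsilon\lambda s$ contributes asymptotically. On that region $U_j\le\varepsilon s/x_j$, so the row is close to $w_l^*$ and its density is close to $\kappa_l$. Letting $\varepsilon\to0$ proves both claims. ∎

**Lemma 5.** *Put $\rho_l=\Gamma_l'/\Gamma_l$, the prime denoting the second population. Then $\rho_l(a\lambda)/\rho_l(\lambda)\to1$ as $\lambda\to\infty$, for every $a>0$.*

*Proof.* By (B1), $w_l^*\cdot x>0$ for all $l$ when $x$ is near $\mathbf 1$. For such $x$, Lemma 4 shows that the determinants in (B2) have the same positive limit along the ray $\lambda x$ in both populations. Since $f=f'$,
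$$\prod_l\rho_l(\lambda\,w_l^*\cdot x)\to1 .$$
The vectors $w_l^*$ are linearly independent, so we can vary one number $w_l^*\cdot x$ while holding the others fixed. Taking ratios proves the claim for $a$ near $1$. The values of $a$ for which it holds form a multiplicative group, so it holds for all $a>0$. ∎

### B2 Proof of Theorem 2

*The strengths.* Fix a region $i$ that has a parent. Change the signs of some parent variables, in both populations, so that all strengths entering $i$ are positive. Assumption 1 makes this possible, and the change preserves Assumptions 1–6 and (B1). We apply Section B1 in these coordinates.

Write $x=(t,y)$, where $t=x_i$ and $y$ holds the other coordinates. For $w\in R_i$, write $w\cdot x=t-b\cdot y$. By (B1), there is an open neighborhood $V$ of $\mathbf 1$, consisting of positive vectors, such that for all $y\in V$:

- $b\cdot y\in(0,1)$ for every $w\in R_i$;
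- $w_l^*\cdot(t,y)>0$ for every $l\ne i$ and $t\in(0,1)$.

Let $D(w)$ be the determinant of the matrix whose $i$th row is $w$ and whose other rows are the $w_l^*$. It is positive on $R_i$ and is the same function in both populations. Define measures $\nu=D\mu_i$ and $\nu'=D\mu_i'$.

For $y\in V$ and $t\in(0,1)$, formula (B2) and Lemma 4 give
$$f(\lambda x)\sim\prod_{l\ne i}F_l(\lambda x)\int q_i\big(\lambda(t-b\cdot y)\big)\,d\nu ,$$
and likewise for $f'$. Equate the two and apply Lemmas 4 and 5:
$$\int\lambda q_i\big(\lambda(t-b\cdot y)\big)\,d\nu\ \sim\ c_\lambda\int\lambda q_i'\big(\lambda(t-b\cdot y)\big)\,d\nu',\qquad c_\lambda=\prod_{l\ne i}\rho_l(\lambda).$$
The factor $c_\lambda$ does not depend on $t$ or $y$.

Let $g_y$ and $g_y'$ be the densities of $b\cdot y$ under $\nu$ and $\nu'$. The kernels $\lambda q_i(\lambda\,\cdot)$ and $\lambda q_i'(\lambda\,\cdot)$ are approximate identities, and $q_i,q_i'$ have integrable majorants decreasing in $|s|$. So the two integrals converge to $g_y(t)$ and $g_y'(t)$ for almost every $t$.

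Both limits are positive almost everywhere on the same subinterval of $(0,1)$ and vanish outside it. It follows that $c_\lambda$ converges to some $c\in(0,\infty)$, and that $g_y=cg_y'$ almost everywhere for every $y\in V$.

Thus the Fourier transforms of $\nu$ and $c\nu'$, regarded as measures in $b$, agree on $V$. The measures have compact support, so the transforms are entire and agree everywhere. Hence $\nu=c\nu'$. Dividing by $D$ gives $\mu_i=c\mu_i'$, and $c=1$ because both are probability measures. The two populations therefore have the same law of $B$.

*The inputs.* On the $i$th coordinate axis, (B2) reads
$$f(se_i)=q_i(s)\,\mathbb E\Big[\det(I-B)\prod_{l\ne i}q_l(-B_{li}s)\Big].$$
Define
$$\psi_l(s)=\log\frac{q_l'(s)}{q_l(s)}-\log\frac{q_l'(0)}{q_l(0)} .$$
The equality $f(0)=f'(0)$ gives $\prod_lq_l(0)=\prod_lq_l'(0)$. The equality $f(se_i)=f'(se_i)$ then says that $e^{-\psi_i(s)}$ is an average over $B$, with positive weights, of
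$$\exp\sum_{l\ne i}\psi_l(-B_{li}s).$$

Fix $r>0$ and put $L_l=\sup_{0<|s|\le r}|\psi_l(s)/s|$, which is finite by Assumption 5. Since $|B_{li}|\le\beta_{li}<1$, we obtain $L_i\le\sum_l\beta_{li}L_l$. Summing over $i$ gives
$$\sum_iL_i\le\Big(\max_l\sum_i\beta_{li}\Big)\sum_lL_l .$$
By (B1), every $L_l$ is zero. As $r$ is arbitrary, $q_l'$ is a constant multiple of $q_l$. Both are probability densities, so they are equal. ∎

## Supplementary Material C

### C1 Proof of Proposition 1

Let $A$ be the event $\|B-B_0\|<\varepsilon$, and put $P_A=P(A\mid X)$. The joint density of $(B,X)$ is positive almost everywhere on $\mathcal B\times\mathbb R^p$, so $P_A>0$ almost surely.

For $\theta>0$, multiply $\pi$ by $(1+\theta\mathbf 1_A)/(1+\theta P_A)$. This factor is bounded above and below, so Assumptions 1–4 still hold. Its conditional mean given $X$ is $1$, so the pooled distribution is unchanged. The new probability of $A$ is $\mathbb E[(1+\theta)P_A/(1+\theta P_A)]$, which tends to $1$ as $\theta\to\infty$. ∎

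### C2 Proof of Corollary 1

We have $Y=BY+E+Q$, where $Q=C+(I-B)M$. The joint density of $(B,E+Q)$ at $(B,z)$ is $\mathbb E[\pi(B,z-Q)\mid B]$. The Lipschitz condition gives an $a>0$ with
$$e^{-a\|Q\|}\pi_0(B,z)\le\pi_0(B,z-Q)\le e^{a\|Q\|}\pi_0(B,z).$$
The conditional mean of $e^{a\|Q\|}$ is bounded by hypothesis. By Jensen's inequality, that of $e^{-a\|Q\|}$ is bounded away from zero. Hence $(B,E+Q)$ satisfies Assumptions 1–4 with a larger $K$, and Theorem 1 applies. ∎

### C3 Proof of Proposition 2

Let $\Sigma$ be the covariance of $M$. Since $X$ is bounded,
$$2\lambda^{-2}\log\mathbb E\,e^{\lambda v\cdot(X+M)}\to v^\top\Sigma v$$
for every $v$. This determines $\Sigma$. Dividing characteristic functions then determines the law of $X$.

The support of $X$ is the set of $x$ such that $[\ell_l(x),u_l(x)]$ meets the support of $q_l$ for every $l$. This is the usual description of the solutions of an interval linear system (Oettli & Prager, 1964), and it holds because the rows can be chosen separately.

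By the coupling condition, the constraints with $l\ne i$ hold throughout a neighborhood of the segment $\{se_i:|s|\le r_i\}$. Moving outward from the origin along the $i$th axis, one therefore first leaves the support at an endpoint $s_i=\pm r_i$ of the support of $q_i$. If $s_i>0$, the support of $X$ near $s_ie_i$ is
$$\Big\{x:\ x_i\le s_i+\max_{B\in\mathcal B}\sum_jB_{ij}x_j\Big\}.$$
The maximum is positively homogeneous, so its values near $0$ determine it. It is the support function of the box of incoming strengths, which is thus determined. The case $s_i<0$ is symmetric. ∎

### C4 Proof of Corollary 2

Take a sequence of populations in $\mathcal C$ with a fixed graph. Along a subsequence, the interval endpoints converge. By the Arzelà–Ascoli theorem and the envelope $g_+$, we may also assume that the $q_i$ converge locally uniformly and in $L^1$. The laws of $(B,E)$ are tight, so we may assume that they converge weakly.

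The laws with densities $\pi_0$ converge in total variation, and inequalities between measures pass to weak limits. The limit therefore belongs to $\mathcal C$ and has the same graph. The pooled laws converge weakly by the continuous mapping theorem. Their distribution functions converge uniformly, because the limit has a density.

The pooled distribution functions of each graph thus form a compact set. These finitely many sets are disjoint by Theorem 1, so they are at mutual distance at least $2\eta$ for some $\eta>0$. The search is correct whenever the empirical distribution function is at distance less than $\eta$ from the true one.

For each time index, the Vapnik–Chervonenkis bound gives an expected uniform error of at most $c_p/\sqrt n$, where $c_p$ depends only on $p$. Averaging over time indices preserves this bound. Changing one subject changes the error by at most $1/n$. McDiarmid's inequality then bounds the failure probability by $\exp\{-2n(\eta-c_p/\sqrt n)^2\}$ once $c_p/\sqrt n<\eta$. ∎

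### C5 Examples Where Identification Fails

*Intervals of length zero.* A bivariate Gaussian law with correlation strictly between $0$ and $1$ is generated both by $X_1\to X_2$ and by $X_2\to X_1$, with fixed strengths.

*Intervals containing zero.* Let $X_1$ have density proportional to $(1+|s|)e^{-|s|}$. Let $X_2=bX_1+E_2$, with $b$ uniform on $[-1,1]$, $E_2$ standard Laplace, and $X_1,b,E_2$ independent. Direct integration gives
$$F_2(x)\asymp\frac{e^{-\max(|x_2|-|x_1|,\,0)}}{1+|x_1|},\qquad\text{so}\qquad f(x)\asymp e^{-\max(|x_1|,|x_2|)} .$$
The mirror population, with graph $X_2\to X_1$, therefore has $f'\asymp f$. Multiply its joint density by $(f/f')(X)$. This preserves Assumption 3 and makes its pooled density exactly $f$.

*Power-law tails.* Take a directed 3-cycle with independent strengths uniform on $[0.3,0.7]$ and independent standard Cauchy inputs. Solve each equation for its parent:
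$$X_j=X_i/B_{ij}-E_i/B_{ij}.$$
This describes the same vector $X$ by the reversed cycle. Given the strengths, the new inputs are independent Cauchy variables with scales bounded above and below. Their densities are within constant factors of the standard Cauchy density. Both descriptions therefore satisfy Assumptions 1–4, except for the finite moments.
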